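# Polynomial-Time Acquisition on the Cube for Typical Bayesian Optimization Runs of Linear Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the Upper Confidence Bound (UCB) or Expected Improvement (EI) over a cube is NP-hard even for a spherical-linear surrogate. We ask whether Bayesian Optimization actually meets hard instances. Take a Gaussian Process (GP) in dimension $D$ with squared exponential kernel and lengthscale proportional to $\sqrt D$, and draw the objective from it. Make $N=O(D)$ evaluations, a fixed fraction of them uniformly at random and the rest by any adaptive policy. We prove that, with probability close to one, at every iteration after the random evaluations, UCB with fixed weight can be globally maximized in polynomial time to within $O(1/\sqrt N)$. Its maximum is of order $\sqrt N$. If the observations are noisy and $N/D$ stays below a constant less than one, the error against all points outside the corners of the cube can be made any inverse polynomial. Corresponding results hold for EI. For the spherical-linear surrogate, convex programming suffices. The random fraction cannot be dropped for GPs: if it is only $D^{-\delta}$, noise-free acquisition is NP-hard even for objectives drawn from the prior.

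## 1 Introduction

Each iteration of Bayesian Optimization (BO) replaces one global optimization problem by another, the maximization of an acquisition function. With a GP surrogate this inner problem is usually handed to multi-start local search, which carries no guarantee. Branch-and-bound does carry one (Schweidtmann et al., 2021), but without a polynomial bound on its running time.

High-dimensional BO has recently moved toward simpler models. Hvarfner et al. (2024) found that an ordinary GP works well once its lengthscale grows like $\sqrt D$. Doumont et al. (2026a) matched it, at budgets comparable to $D$, with linear regression on a sphere. Wycoff (2026) then studied whether this spherical-linear model makes acquisition on the cube tractable. He solved Thompson sampling by Dinkelbach iteration, and proved UCB and EI NP-hard. His hard instances have a hand-built design and responses that are all zero, and he left open whether such difficulty is common in practice.

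We answer this question for objectives drawn from the prior, and the answer extends to the GP itself. A squared exponential posterior mean $\mu$ is a ratio with denominator $e^{|x|^2/2}$. Where $\mu$ is large, this denominator contributes negative curvature in every direction. The numerator can overcome it in only about $(\|\mu\|/\max\mu)^2$ directions, where $\|\mu\|$ is the norm in the reproducing kernel Hilbert space. For $N=O(D)$, a fixed fraction of random evaluations keeps this ratio bounded, whatever the policy does with the others.

Our contributions are:

1. For the squared exponential kernel, with any data and any lengthscales, we give a global UCB algorithm whose running time has exponent $O((\|\mu\|/\max\mu)^2)$. It applies when $\max\mu>0$ and the weight satisfies $\kappa\le\max\mu/16$. Its error is $\epsilon+O(\kappa^2/\max\mu)$, and the second term is unavoidable in the worst case (Section 3).
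2. We show that spherical-linear UCB is solved by convex programming away from the corners of the cube, for any data with $N<D$ (Section 4).
3. We prove polynomial-time guarantees along adaptive runs on prior draws, for both surrogates. Under further conditions we remove the second error term (Section 5).
4. We show that a prior draw alone does not make GP acquisition easy (Section 6).

### 1.1 Notation

We write $|x|$ for the Euclidean norm and $\|\cdot\|$ for Hilbert space and Frobenius norms. The symbol $\partial_u$ denotes a directional derivative, and $\circ$ the entrywise product. An *$\epsilon$-maximizer* is a point whose value is within $\epsilon$ of the maximum.

Running times count operations on real numbers, including elementary functions and the normal distribution function. We use as standard that eigendecompositions, linear programs and concave maximization take polynomial time, the last to any prescribed accuracy (Grötschel et al., 1988).

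## 2 Background

### 2.1 Bayesian Optimization

We seek the maximum of $f$ from observations $y_i=f(x_i)+\zeta\eta_i$, $i\le N$, where the $\eta_i$ are independent standard normals and $\zeta\ge0$. The surrogate has mean zero and kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$. Let $X$ be the design matrix, $K=(k(x_i,x_j))+\zeta^2I$ and $a=K^{-1}y$. If $\zeta=0$, redundant observations are dropped. The posterior mean and variance are
$$\mu(x)=\sum_i a_ik(x,x_i),\qquad \sigma^2(x)=\langle\phi(x),S\phi(x)\rangle,\qquad 0\preceq S\preceq I .$$

The acquisition functions are $\mathrm{UCB}_\kappa=\mu+\kappa\sigma$ (Srinivas et al., 2010) and $\mathrm{EI}=\mathbb E(\mu+\sigma Z-y^*)_+$, with $Z$ standard normal and $y^*$ an incumbent value (Jones et al., 1998). Their close relationship is well known; see, for example, Doumont et al. (2026b). We use it in the following form.

**Lemma 1.** *Suppose $\sigma\le\sqrt2$ and $\epsilon\in(0,1)$, and put $\kappa_\epsilon=1+\sqrt{2\log(1/\epsilon)}$. For each multiple $\kappa$ of $\epsilon$ in $[0,\kappa_\epsilon]$, take a point whose $\mathrm{UCB}_\kappa$ is at least $\max_{\mathcal D}\mathrm{UCB}_\kappa-\Delta$. Then one of these points has EI at least $\max_{\mathcal D}\mathrm{EI}-\Delta-2\epsilon$.*

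*Proof.* Let $\Phi$ and $\varphi$ be the normal distribution function and density. For every $z$ we have $\mathrm{EI}\ge\Phi(z)(\mu-y^*)+\varphi(z)\sigma$, with equality at $z=(\mu-y^*)/\sigma$. Fix this $z$ at a maximizer of EI. If $z\le1-\kappa_\epsilon$, the maximum is at most $\epsilon$. Otherwise $\varphi(z)/\Phi(z)\le\kappa_\epsilon$, and we use the nearest available $\kappa$. ∎

From here on we state results for UCB. Each algorithmic result applies to EI with $\kappa$ replaced by $\kappa_\epsilon$.

### 2.2 Two Surrogates

We absorb lengthscales into the domain. The *GP surrogate* has $k(x,x')=e^{-|x-x'|^2/2}$. The *spherical-linear surrogate* has
$$\phi(x)=\frac{(2x,\ |x|^2-1,\ |x|^2+1)}{1+|x|^2},$$
with standard normal coefficients $\beta\in\mathbb R^{D+2}$ and posterior mean vector $m$. For the cube $\mathcal X=[-\ell,\ell]^D$ we set $R=\ell\sqrt D$. A lengthscale proportional to $\sqrt D$ means that $R$ is constant.

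### 2.3 Related Techniques

Several ingredients below are classical.

- Clearing a denominator is due to Dinkelbach (1967), and Wycoff (2026) applied it to spherical-linear acquisition.
- Gridding the few nonconcave directions of a problem follows Vavasis (1992). Our directions form a kind of active subspace (Constantine, 2015).
- Our localization step uses the mean-shift equation (Fukunaga and Hostetler, 1975).
- Relaxing a norm equality and restoring it along a null space is familiar from trust-region problems (Ben-Tal and Teboulle, 1996; Jeyakumar and Li, 2014).

The closest general algorithms are the low-rank schemes of Frieze and Kannan (1999) and Fernandez de la Vega et al. (2005). Their error is $\theta$ times a Frobenius-type norm, in time exponential in a power of $1/\theta$. In our setting that norm is of order $\sqrt N$, so such bounds cannot resolve an exploration bonus of order one in polynomial time. Lee et al. (2021) approximate the mode of a Gaussian density estimate, which has nonnegative weights and no variance term.

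## 3 Tall Posterior Means are Computationally Easy

For $\tau\in(0,1]$, define a smoothed standard deviation by
$$\sigma_\tau=\sigma\ \text{ if }\sigma\ge\tau,\qquad \sigma_\tau=\frac{\sigma^2+\tau^2}{2\tau}\ \text{ otherwise.}$$
Then $0\le\sigma_\tau-\sigma\le\tau/2$.

**Theorem 1.** *Take the GP surrogate with arbitrary data. Let $\mathcal D$ be a box, possibly intersected with one or two balls. Let $B=\|\mu\|$, and suppose we are given $v$ with $0<v\le\max_{\mathcal D}\mu$. If $0\le\kappa\le\tau v/16$ and $0<\epsilon\le v$, then an $\epsilon$-maximizer of $\mu+\kappa\sigma_\tau$ on $\mathcal D$ can be computed in time*
$$\mathrm{poly}(D,N)\,\big((2+\operatorname{diam}\mathcal D)\,B/\epsilon\big)^{O(B^2/v^2)} .$$
*In particular, for $\kappa\le v/16$, $\mathrm{UCB}_\kappa$ can be maximized to within $\epsilon+8\kappa^2/v$ in this time.*

*Proof.* Appendix A.1. ∎

The exponent depends on neither the dimension nor the accuracy. Both $B$ and a valid $v$ can be read off a fitted model, so the theorem needs no assumption on the objective. The extra error term has the right order.

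**Proposition 1.** *There is an absolute constant $c>0$ with the following property. For fixed $0<\kappa\le v$, maximizing the GP surrogate's $\mathrm{UCB}_\kappa$ over a box to within $c\kappa^2/v$ is NP-hard, even when $\zeta=0$ and $\|\mu\|=\max\mu=v$.*

*Proof.* Appendix A.6. ∎

## 4 Away from the Corners, Spherical-Linear UCB is Convex

The hard instances of Proposition 1 and of Wycoff (2026) both encode a cut in the vertices of a box. Points of smaller norm have room to move without changing their inner products with the design.

**Lemma 2.** *Let $x\in[-\ell,\ell]^D$ and $|x|^2\le t\le\ell^2(D-N)$. In polynomial time one can find $x'\in[-\ell,\ell]^D$ with $Xx'=Xx$ and $|x'|^2=t$.*

*Proof.* A vertex of the polytope $\{x'\in[-\ell,\ell]^D:Xx'=Xx\}$ has at least $D-N$ coordinates equal to $\pm\ell$. Find one, and move toward it from $x$ until the squared norm equals $t$. ∎

**Theorem 2.** *Take the spherical-linear surrogate with arbitrary data, $N<D$ and $\kappa\ge0$. An $\epsilon$-maximizer of $\mathrm{UCB}_\kappa$ on $\{x\in\mathcal X:|x|^2\le\ell^2(D-N)\}$ can be computed in time polynomial in $D$ and $\log((2+|m|+\kappa)/\epsilon)$.*

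*Proof.* Put $p=(2x,t-1,t+1)$ and
$$U(x,t)=\frac{m^\top p+\kappa\sqrt{2(1+t)^2-p^\top(I-S)p}}{1+t}$$
on the convex set where $x\in\mathcal X$ and $|x|^2\le t\le\ell^2(D-N)$. There $|p|^2\le2(1+t)^2$, so $U$ is well defined. Also $U(x,|x|^2)=\mathrm{UCB}_\kappa(x)$.

The numerator is concave, because $\sqrt{s^2-|w|^2}$ is concave on $\{s\ge|w|\}$. Whether $\max U\ge q$ is therefore a concave maximization problem, and we bisect on $q$.

Both $m$ and the range of $I-S$ lie in the span of the $\phi(x_i)$. So $U$ depends on $x$ only through $Xx$, and Lemma 2 turns $(x,t)$ into a point with the same value. ∎

## 5 Typical Runs are Easy

Fix $R>0$, $\zeta\ge0$, $\lambda\ge1$ and $\gamma\in(0,1/4)$. In this section and its proofs, positive constants $c$ and $C$ depend only on these four numbers. We call a run on $\mathcal X=[-R/\sqrt D,R/\sqrt D]^D$ *typical* if:

- the objective is drawn from the surrogate's prior, and the noise level is $\zeta$;
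- $n\le\lambda D$ evaluations, at times fixed in advance, are independent uniform points of $\mathcal X$;
- every other evaluation is chosen from past data by an arbitrary, possibly randomized, policy.

The standard example is a random initial design followed by any BO loop. A *later iteration* is any $N$ at or after the last uniform evaluation.

**Lemma 3.** *For either surrogate there is a constant $c_0>0$ such that, with $v=c_0\sqrt n$, the following hold at all later iterations of a typical run with probability at least $1-Ce^{-cn}$.*

1. *$\|\mu\|^2\le y^\top K^{-1}y\le4N$.*
2. *$\mu(\bar x)\ge v$ at some $\bar x\in\mathcal X$ with $|\bar x|^2\le\gamma R^2$.*
3. *$|\mu(0)|\le\gamma^2v/100$. For the spherical-linear surrogate the same bound holds for $|m_{D+1}|$ and $|m_{D+2}|$.*
4. *The matrix of the $n$ uniform points has operator norm at most $C$.*

*Proof.* Appendix A.2. ∎

Thus the exponent in Theorem 1 is $O(N/n)$ for every policy. Define the cube without its corners as
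$$\mathcal X^\circ=\{x\in\mathcal X:\ |x|^2\le(1-N/D-\gamma)R^2\}.$$
For comparison, a uniform point has squared norm close to $R^2/3$. The following is our main result.

**Theorem 3.** *Consider a typical run with the GP surrogate and $n\ge C$. With probability at least $1-\gamma$, the following holds simultaneously for all later iterations $N\le\lambda n$, all $0\le\kappa\le c\sqrt n$ and all $\epsilon\in(0,1)$. In time $(D/\epsilon)^C$ one can compute $\hat x\in\mathcal X$ such that:*

1. *$\mathrm{UCB}_\kappa(\hat x)\ge\max_{\mathcal X}\mathrm{UCB}_\kappa-\epsilon-C\kappa^2/\sqrt n$.*
2. *If $\zeta>0$, $N\le(1-2\gamma)D$ and $\kappa\le n^{1/2-\gamma}$, then $\mathrm{UCB}_\kappa(\hat x)\ge\max_{\mathcal X^\circ}\mathrm{UCB}_\kappa-\epsilon$.*
3. *If $\zeta>0$ and $(1+\kappa^2)(N-n+1)\le cn$, then $\mathrm{UCB}_\kappa(\hat x)\ge\max_{\mathcal X}\mathrm{UCB}_\kappa-\epsilon$.*

*Statements 1 and 3 hold with probability at least $1-Ce^{-cn}$.*

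*Proof.* Appendices A.3 and A.4. ∎

When $\zeta>0$ we have $\sigma\ge(1+N/\zeta^2)^{-1/2}$ everywhere. So for fixed $\kappa$, the extra error in statement 1 is within a constant factor of the smallest exploration bonus that any point can have. Statement 3 includes purely random designs.

Statement 2 is the most delicate. A policy that samples heavily near its incumbent makes $\sigma$ tiny there, and UCB can then be nonconcave in almost every direction. We treat the squared norm as a separate variable, as in Theorem 2. This restores concavity in all but a bounded number of directions, when curvature is measured in a norm set by the data.

The spherical-linear surrogate needs no bound on $N/n$.

**Theorem 4.** *Consider a typical run with the spherical-linear surrogate. With probability at least $1-Ce^{-cn}$, at all later iterations and for all $0\le\kappa\le c\sqrt n$, $\mathrm{UCB}_\kappa$ can be maximized over $\mathcal X$ to within $\epsilon+C\kappa^2/\sqrt n$ in time $\mathrm{poly}(D,N,\log(1/\epsilon))$. If $R^2(1-N/D)\ge1+\gamma$, the error is at most $\epsilon$.*

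*Proof.* Appendix A.5. ∎

For example, take $R=\sqrt3$, which gives uniform points unit norm, and fix $\kappa$ and a confidence level. After a number of random evaluations independent of $D$, UCB is solved on the whole cube at every iteration up to nearly $2D/3$.

## 6 With Too Few Random Evaluations, UCB and EI are Hard

One might hope that the randomness of the objective suffices by itself. For GPs it does not.

**Theorem 5.** *Fix $R>0$ and $\delta\in(0,1)$, and take the GP surrogate with $\zeta=0$. From a 3-CNF formula one can construct in polynomial time a dimension $D$ and a nonadaptive typical run with $N\le D$ and $n=\lfloor D^{1-\delta}\rfloor$, with the following property. If the formula is satisfiable, then with probability tending to one with its size, every $\sqrt n$-maximizer of $\mathrm{UCB}_\kappa$ with $0\le\kappa\le\sqrt n$ rounds to a satisfying assignment. The same holds for EI with the best observation as incumbent.*

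*Proof.* Appendix A.7. ∎

So a polynomial-time acquisition routine for such runs would solve 3-SAT in randomized polynomial time. Theorem 4 does cover runs with these values of $n$ and $N$, which separates the two surrogates.

## 7 Discussion

**Summary:** The cost of global GP acquisition is controlled by the ratio of the posterior mean's norm to its height. On prior draws with $N=O(D)$, a fixed fraction of random evaluations bounds this ratio under every policy. A polynomially small fraction leaves the problem NP-hard.

**Conclusions:** For a well-specified model and moderate exploration weights, worst-case hardness says little about these runs. The polynomials in Theorems 1 and 3 have large degree, so those are complexity results rather than practical solvers. Theorems 2 and 4 need only ordinary convex programs. We have not run numerical experiments.

**Future Work:** Our typical-case analysis assumes fixed hyperparameters, and it excludes weights $\kappa$ much larger than $\sqrt n$. We do not treat Matérn kernels. We also do not know whether the term $\kappa^2/\sqrt n$ can be removed on the whole cube for every policy.

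## A Proofs

We use the standard description of the squared exponential Hilbert space. Put $E(x)=e^{|x|^2/2}$. For any choice of origin, its elements are the functions $F/E$ with
$$F(x)=\sum_{p\ge0}\frac{\langle T_p,x^{\otimes p}\rangle}{\sqrt{p!}},\qquad \|F/E\|^2=\|F\|_{\mathcal F}^2:=\sum_p\|T_p\|^2<\infty ,$$
where the $T_p$ are symmetric tensors. The space $\mathcal F$ of numerators has kernel $e^{x^\top x'}$. For unit $u$, $\|\partial_u\phi\|=1$ and $\|\partial_u^2\phi\|=\sqrt3$. In particular $|\mu|\le B$, $\mu$ is $B$-Lipschitz, and $\sigma$ is $1$-Lipschitz.

### A.1 Proof of Theorem 1 (Tall posterior means)

Let $\alpha=\mu+\kappa\sigma_\tau$, with maximizer $x^*$ and maximum $\alpha^*\in[v,2B]$. Since $0\le\sigma_\tau\le1$, we have $\mu(x^*)\ge v-\kappa\ge v/2$.

**Part 1: Active Directions.** We have $\sigma_\tau(x)=H(S^{1/2}\phi(x))$, where $\nabla H(z)$ is the projection of $z/\tau$ onto the unit ball. Hence $\sigma_\tau$ has a Lipschitz gradient. Along any line with unit direction $u$,
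$$|\partial_u\sigma_\tau|\le1,\qquad \partial_u^2\sigma_\tau\le1/\tau+\sqrt3\quad\text{almost everywhere.}\tag{1}$$

Move the origin to a given center in $\mathcal D$. Write $\mu=F/E$, where $F(x)=\sum_ib_ie^{x^\top x_i}$ and $b_i=a_i/E(x_i)$. Define $M\succeq0$ by
$$u^\top Mu=\sum_{p\ge1}\|T_p(u,\cdot)\|^2 .$$
Then $\operatorname{tr}M\le B^2$. The matrix is computable, because
$$M=\sum_{i,j}b_ib_j\,\frac{e^{x_i^\top x_j}-1}{x_i^\top x_j}\,x_ix_j^\top ,$$
with the fraction read as $1$ when its denominator vanishes.

For unit $u$, differentiating the series and applying Cauchy–Schwarz gives
$$(\partial_uF)^2\le u^\top Mu\sum_{j\ge0}\frac{(j+1)|x|^{2j}}{j!}=u^\top Mu\,(1+|x|^2)E^2,\tag{2}$$
$$(\partial_u^2F)^2\le u^\top Mu\sum_{j\ge0}\frac{(j+1)(j+2)|x|^{2j}}{j!}=u^\top Mu\,(2+4|x|^2+|x|^4)E^2.\tag{3}$$

Let $d=\lceil576B^2/v^2\rceil$. Let the columns of $W$ be the top $\min(d,D)$ orthonormal eigenvectors of $M$. Then
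$$\sqrt{u^\top Mu}\le B|W^\top u|+\tfrac{v}{24}|u|.\tag{4}$$

**Part 2: Localization.** Suppose the center is within $r\ge1$ of $x^*$. Let $\Pi$ be the projection onto $\mathcal D$. Optimality gives $x^*=\Pi(x^*+\nabla\alpha(x^*)/\mu(x^*))$. Since $\nabla\mu=\nabla F/E-\mu x$, this reads
$$x^*=\Pi\big(g+\kappa\nabla\sigma_\tau(x^*)/\mu(x^*)\big),\qquad g=\nabla F(x^*)/F(x^*).$$
The second summand has norm at most $2\kappa/v\le r/8$.

By (2), $|u^\top g|\le(3r/v)\sqrt{u^\top Mu}$ for all $u$. By (4), the part of $g$ orthogonal to $W$ has norm at most $r/8$. Taking $u$ to be a signed sum of the columns of $W$, so that $u^\top Mu\le\operatorname{tr}M$, gives
$$\|W^\top g\|_1\le3rB/v\le r\sqrt d/8 .$$

Round $W^\top g$ toward zero to $w=\frac{r}{8\sqrt d}z$ with $z$ an integer vector. The rounding error is at most $r/8$, and $\|z\|_1\le d$. There are at most $2^d\binom{2d}{d}\le8^d$ such $z$. Since $\Pi$ is nonexpansive, one of the corresponding points $\Pi(Ww)$ is within $r/2$ of $x^*$.

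Start from any center with $r=\operatorname{diam}\mathcal D$, and recurse while $r>1$, recomputing $W$ at each center. This gives $(2+\operatorname{diam}\mathcal D)^{O(d)}$ centers, one of them within distance $1$ of $x^*$.

**Part 3: Concave Subproblems.** For each center, and for $q\ge v$, define on $\mathcal D\cap\{|x|\le1\}$
$$G_{q,w}(x)=E(x)(\alpha(x)-q)-L|W^\top x-w|^2,\qquad L=8B^2/v .$$
On this set $1\le E\le\sqrt e$. For unit $u$, (3), (4) and the inequality of arithmetic and geometric means give
$$\partial_u^2F\le3E\sqrt{u^\top Mu}\le E\big(\tfrac38v+9B^2|W^\top u|^2/v\big).$$
By (1),
$$\partial_u^2(\kappa E\sigma_\tau)\le\kappa E(4+\sqrt3+1/\tau)\le\tfrac7{16}vE .$$
Also $\partial_u^2(qE)\ge vE$. Since $9\sqrt e<16$, adding these bounds yields
$$\partial_u^2G_{q,w}\le-v/8.\tag{5}$$

Let $q$ range over $v,v+\epsilon/4,\dots$ up to $2B$. Let $w$ range over the points of the lattice with spacing $\sqrt{\epsilon/(4Ld)}$ whose coordinates lie in $[-1,1]$. There are $(2B/\epsilon)^{O(d)}$ pairs. For each center and each pair, compute an $\epsilon/4$-maximizer $\hat x$ of $G_{q,w}$. Return the candidate with the largest $\alpha$.

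Consider a center within $1$ of $x^*$, the largest $q\le\alpha^*$, and $w$ equal to $W^\top x^*$ rounded toward zero. Then $G_{q,w}(x^*)\ge-\epsilon/4$, so $E(\hat x)(\alpha(\hat x)-q)\ge-\epsilon/2$. Thus $\alpha(\hat x)\ge\alpha^*-\epsilon$.

For the last assertion take $\tau=16\kappa/v$, or $\tau=1$ if $\kappa=0$. ∎

### A.2 Proof of Lemma 3 (Norm and height)

**Part 1: Norm.** We have $\|\mu\|^2\le a^\top Ka=y^\top K^{-1}y$. By Cholesky factorization, the right side is the sum of the squared standardized one-step prediction errors. Under any policy, each error is standard normal given the past and the current query. The sum therefore exceeds $4N$ with probability at most $\Pr(\chi_N^2>4N)\le e^{-N/2}$. Summing over $N\ge n$ proves statement 1.

Statement 4 is the usual norm bound for a matrix with independent, centered, bounded entries (Vershynin, 2018, Theorem 4.4.5).

**Part 2: Height from the Uniform Points.** Let $\mu_U$, $K_U$ and $y_U$ refer to the uniform evaluations alone. As in Part 1, $\|\mu_U\|\le2\sqrt n$ outside an event of probability $e^{-n/2}$.

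Let $J$ be the matrix whose rows are $\nabla_xk(0,x_i)$ for these points, and let $J_j$ be its columns. For both kernels, row $i$ is $x_i$ times a scalar in $[c,4]$. By statement 4,
$$\sum_jJ_j^\top K_UJ_j\le\|J\|_{\rm op}^2\operatorname{tr}K_U\le Cn .$$
So $J_j^\top K_UJ_j\le Cn/D$ for three quarters of the indices $j$.

By Hoeffding's inequality, $\sum_ix_{ij}^2<n\ell^2/6$ has probability at most $e^{-n/18}$. By Markov's inequality, with probability at least $1-2e^{-n/18}$, we have $|J_j|^2\ge cn/D$ for half of the indices.

Condition on such a design. The vector $\nabla\mu_U(0)=\mathbb E[\nabla f(0)\mid y_U]$ is centered Gaussian with covariance at most $4I$. The covariance of its $j$th entry with $J_j^\top y_U$ is $|J_j|^2$. Hence, for a quarter of the indices,
$$\operatorname{Var}\partial_j\mu_U(0)\ge\frac{|J_j|^4}{J_j^\top K_UJ_j}\ge cn/D .$$
So $\|\nabla\mu_U(0)\|_1$ has mean at least $c\sqrt{nD}$. It is a $2\sqrt D$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration it exceeds half its mean with probability at least $1-e^{-cn}$.

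Put $\bar x=s\,\mathrm{sgn}(\nabla\mu_U(0))/\sqrt D$ with $s\le\min(1,R\sqrt\gamma)$. Both feature maps have bounded second directional derivatives on the unit ball, so
$$\mu_U(\bar x)-\mu_U(0)\ge cs\sqrt n-Cs^2\sqrt n .$$
The variable $\mu_U(0)$ is centered Gaussian with variance at most $2$. Choosing $s$ and then $c_0$ to be small constants gives $\mu_U(\bar x)\ge2v$ with probability at least $1-Ce^{-cn}$.

**Part 3: Persistence.** Let $\mathcal I_N$ denote the information after $N$ evaluations. If $\mathbb Ee^{\theta Z}\le e^{\theta^2}$ for all real $\theta$, then Jensen's and Doob's inequalities give
$$\Pr\big(\sup_N|\mathbb E[Z\mid\mathcal I_N]|>s\big)\le2e^{-s^2/4}.$$
This applies to $Z=f(\bar x)-\mu_U(\bar x)$, which is centered Gaussian with variance at most $2$ given the uniform evaluations. At later iterations $\mathbb E[Z\mid\mathcal I_N]=\mu(\bar x)-\mu_U(\bar x)$, which proves statement 2. Taking $Z=f(0)$, $\beta_{D+1}$ and $\beta_{D+2}$ proves statement 3. ∎

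### A.3 Proof of Theorem 3, Statements 1 and 3

Work on the event of Lemma 3, where $v\le B\le Cv$. Statement 1 is then Theorem 1.

For statement 3, the case $\kappa=0$ is covered by statement 1. Otherwise put $\tau=16\kappa/v$, and let $\hat x$ be an $\epsilon$-maximizer of $\mu+\kappa\sigma_\tau$. Then $\mu(\hat x)-\mu(0)\ge v/2$, so $|\hat x|\ge v/(2B)\ge c$.

When $\zeta>0$ we have $S^{-1}=I+\zeta^{-2}\sum_i\phi(x_i)\otimes\phi(x_i)$. By Cauchy–Schwarz, every $h$ in the Hilbert space satisfies
$$h(\hat x)^2\le\sigma^2(\hat x)\Big(\|h\|^2+\zeta^{-2}\sum_ih(x_i)^2\Big).$$
Take $h(x)=\hat x^\top x/(|\hat x|E(x))$, which has norm one. By Lemma 3, the sum is at most $C+R^2(N-n)$. Hence $\sigma(\hat x)\ge c/\sqrt{N-n+1}$.

This is at least $\tau$ if the constant in the hypothesis is small enough. Then $\sigma_\tau(\hat x)=\sigma(\hat x)$. Since $\sigma_\tau\ge\sigma$ everywhere, $\hat x$ is an $\epsilon$-maximizer of $\mathrm{UCB}_\kappa$. ∎

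### A.4 Proof of Theorem 3, Statement 2

Work on the event of Lemma 3. Let $x^*$ maximize $\mathrm{UCB}_\kappa$ on $\mathcal X^\circ$, which contains $\bar x$. If $\kappa<\epsilon/2$, it suffices to maximize $\mu$ by Theorem 1. Otherwise put $\tau=16\kappa/v=O(n^{-\gamma})$. Asymptotic notation refers to $n\to\infty$. We run the steps below for every candidate and return the best point found.

**Part 1: A Nearby Center.** Run the algorithm of A.1 on $\mathcal X^\circ$ with accuracy $\epsilon_1=\kappa^2/v$. Its localization step applies equally to the present $x^*$, because $\sigma$ is smooth and $1$-Lipschitz.

Take a center within $1$ of $x^*$, and choose $q$ and $w$ as at the end of A.1. Then $G_{q,w}\le\epsilon_1/2$ everywhere. Since $\alpha(x^*)\ge\alpha^*-8\epsilon_1$, the function $G_{q,w}$ is at least $-14\epsilon_1$ at both $x^*$ and the computed candidate $x_0$. Applying (5) at their midpoint gives
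$$\tfrac v{64}|x^*-x_0|^2\le14.5\,\epsilon_1,\qquad\text{so}\qquad|x^*-x_0|\le2\tau .$$

If $\sigma(x_0)\ge4\tau$, then $\sigma=\sigma_{2\tau}$ within $2\tau$ of $x_0$. Theorem 1 on that part of $\mathcal X^\circ$, with parameters $v/2$ and $2\tau$, finishes the proof. So assume $\sigma(x_0)<4\tau$, and move the origin to $x_0$.

**Part 2: A Norm on Data Vectors.** Put
$$\Gamma_{ij}=E(x_i)K_{ij}E(x_j),\qquad\langle\xi,\xi'\rangle_*=\xi^\top\Gamma^{-1}\xi',\qquad\psi_x=(e^{x^\top x_i})_{i\le N},\qquad Q(x)=\|\psi_x\|_*^2 .$$
Then $F(x)=b^\top\psi_x$ and $\sigma^2=1-Q/E^2$. Also $b^\top\Gamma b=y^\top K^{-1}y\le4N$.

The matrix $\Gamma$ is the Gram matrix of the functionals
$$(h,\omega)\mapsto h(x_i)+\zeta E(x_i)\omega_i\quad\text{on }\mathcal F\oplus\mathbb R^N .$$
Say that $(h,\omega)$ *represents* $\xi$ if these functionals take the values $\xi_i$. Then $\|\xi\|_*$ is the least norm of a representative. The component of $(1,0)$ orthogonal to the functionals has norm $\sigma(0)$. So every representative satisfies
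$$|\langle\mathbf 1,\xi\rangle_*-h(0)|\le\sigma(0)\|(h,\omega)\|.\tag{6}$$

We claim that, for some $\Theta=N^{o(1)}$ with $\Theta\ge1$,
$$\|\xi\circ\xi'\|_*\le\Theta\|\xi\|_*\|\xi'\|_*,\qquad\langle\mathbf 1,\xi\circ\xi\rangle_*\ge-\Theta\sigma(0)\|\xi\|_*^2.\tag{7}$$

Choose $P=o(\log N)$ with $\sum_{p>P}(2R)^{2p}/p!\le1/N$. Since $|x_i|\le2R$, the terms of $h$ of degree above $P$ contribute at most $\|h\|_{\mathcal F}/\sqrt N$ at each $x_i$. Move them into $\omega$. Every $\xi$ thus has a representative of norm at most $C\|\xi\|_*$ in which $h$ has degree at most $P$.

Multiplying homogeneous parts of degrees $p$ and $p'$ increases the product of their norms by a factor of at most $\binom{p+p'}{p}^{1/2}\le2^P$. So for two such representatives,
$$\|hh'\|_{\mathcal F}\le(P+1)2^P\|h\|_{\mathcal F}\|h'\|_{\mathcal F}.$$
The vector $\xi\circ\xi'-(h(x_i)h'(x_i))_i$ has Euclidean norm at most $C\|\xi\|_*\|\xi'\|_*$, because $|h(x_i)|\le C\|h\|_{\mathcal F}$. So $\xi\circ\xi'$ has a representative with first component $hh'$ and norm at most $\Theta\|\xi\|_*\|\xi'\|_*$. This gives the first inequality in (7). The second follows from (6) and $h(0)^2\ge0$.

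**Part 3: A Frobenius Bound.** Let $T=\Gamma^{1/2}\operatorname{diag}(b)\Gamma^{1/2}$. We show that, with probability at least $1-\gamma/2$, we have $\|T\|\le B':=C\sqrt n$ for all centers and all iterations under consideration.

In this part only, use the original coordinates. Then
$$\|T\|^2=\sum_{i,j}a_ia_jK_{ij}^2E(x_i-x_0)E(x_j-x_0).$$
The terms of $K_{ij}^2$ that involve $\zeta$ contribute at most $C|a|^2\le Ca^\top Ka\le CN$.

What remains is the quadratic form of the kernel
$$\frac{E(x_0)}{E(x)E(x')}\,e^{2(x-x_0/2)^\top(x'-x_0/2)} .$$
Multiplying it by $e^{2(x+x_0/2)^\top(x'+x_0/2)}$ increases it in the positive semidefinite order, by the Schur product theorem. So it is dominated by $C$ times the kernel $e^{4x^\top x'}/(E(x)E(x'))$, which does not depend on $x_0$. Let $\bar\phi$ be the feature map of this last kernel. It remains to bound $\|\sum_ia_i\bar\phi(x_i)\|$.

We have $\mathbb E[\eta_i\mid\mathcal I_N]=(y_i-\mu(x_i))/\zeta=\zeta a_i$. Continue the run arbitrarily to length $\lfloor\lambda n\rfloor$, and put $Y=\sum_{i\le\lambda n}\eta_i\bar\phi(x_i)$. Each $\eta_i$ is independent of $x_i$ and of everything before it. Hence $\mathbb E\|Y\|^2\le Cn$ and
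$$\zeta\sum_{i\le N}a_i\bar\phi(x_i)=\mathbb E[Y\mid\mathcal I_N].$$
Doob's inequality proves the bound.

**Part 4: Concavity at Fixed Norm.** Return to the origin $x_0$. For $0\le t\le4\tau^2$, define on $\mathcal X\cap\{|x|^2\le t\}$
$$U_t(x)=e^{-t/2}\Big(F(x)+\kappa\sqrt{e^t-Q(x)}\Big).$$
This equals $\mathrm{UCB}_\kappa(x)$ when $t=|x|^2$.

For a unit direction $u$, put $\xi=Xu$. It is represented by the linear function $u^\top x$, so $\|\xi\|_*\le1$. We have $\partial_u\psi_x=\psi_x\circ\xi$ and
$$\|\psi_x-\mathbf 1\|_*\le(e^{|x|^2}-1)^{1/2}\le3\tau .$$
Using (7), $\|\mathbf 1\|_*\le1$ and $\Theta^2\tau=o(1)$,
$$\partial_u^2Q=2\|\psi_x\circ\xi\|_*^2+2\langle\psi_x,\psi_x\circ\xi\circ\xi\rangle_*\ge(2-C\Theta^2\tau)\|\xi\|_*^2\ge\|\xi\|_*^2 .$$
Since $0<\sigma(x)\le6\tau$, we have $0<e^t-Q\le e^t(t+36\tau^2)\le64\tau^2$. Therefore
$$\kappa\,\partial_u^2\sqrt{e^t-Q}\le-\frac{\kappa\,\partial_u^2Q}{2\sqrt{e^t-Q}}\le-\frac v{256}\|\xi\|_*^2.\tag{8}$$

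Let $W'$ hold the top $d'=\lceil(512B'/v)^2\rceil=O(1)$ eigenvectors of $T$, or all of them if there are fewer. The remaining eigenvalues are at most $v/512$. Put $\Lambda=W'^\top\Gamma^{-1/2}X$, whose operator norm is at most $1$. By (7) and $b^\top\Gamma b\le4N$,
$$\partial_u^2F=b^\top(\psi_x\circ\xi\circ\xi)\le\xi^\top\operatorname{diag}(b)\xi+C\sqrt N\,\Theta^2\tau\|\xi\|_*^2\le B'|\Lambda u|^2+\Big(\frac v{512}+o(v)\Big)\|\xi\|_*^2 .$$
Together with (8), this shows that $U_t(x)-B'|\Lambda x-w|^2$ is concave for every $w$.

**Part 5: Search and Rounding.** Let $t$ range over a grid of $[0,4\tau^2]$ that contains the right endpoint and has spacing at most $\epsilon/(4B)$. Let $w$ range over a $\sqrt{\epsilon/(4B')}$-net of the unit ball. Solve each of these polynomially many concave problems to accuracy $\epsilon/4$.

For the least grid value $t\ge|x^*|^2$, we have $U_t(x^*)\ge\mathrm{UCB}_\kappa(x^*)-\epsilon/4$. So some solution $(x,t)$ has $U_t(x)\ge\mathrm{UCB}_\kappa(x^*)-\epsilon$.

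Put $s=t-|x|^2$, and let $\tilde x=x_0+x$ be this point in the original coordinates. Since $x_0\in\mathcal X^\circ$ and $\tau=o(1)$, we have $|\tilde x|^2+s\le\ell^2(D-N)$. Lemma 2 gives $\hat x\in\mathcal X$ with
$$|\hat x-x_i|^2=|\tilde x-x_i|^2+s\quad\text{for all }i.$$
Its vector of kernel values is $e^{-s/2}$ times that of $\tilde x$. Hence $\mathrm{UCB}_\kappa(\hat x)=U_t(x)$. ∎

### A.5 Proof of Theorem 4 (Spherical-linear runs)

Work on the event of Lemma 3. For $q\ge v$, the function $(1+|x|^2)(\mu(x)-q)$ is quadratic with Hessian
$$-2(q-m_{D+1}-m_{D+2})I\preceq-vI .$$
As in (1), the second directional derivatives of $(1+|x|^2)\sigma_\tau(x)$ are at most $C/\tau$ on $\mathcal X$. Take $\tau=C\kappa/v\le1$, or $\tau=1$ if $\kappa=0$. Then $(1+|x|^2)(\mu+\kappa\sigma_\tau-q)$ is concave for all $q\ge v$. Bisection on $q$ maximizes $\mu+\kappa\sigma_\tau$, which exceeds $\mathrm{UCB}_\kappa$ by at most $\kappa\tau/2$. This proves the first assertion.

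For the second, put $h(x)=2m_{1:D}^\top x/(1+|x|^2)$. By Lemma 3, $h^*=\max_{\mathcal X}h\ge v/2$. If $x\in\mathcal X$ and $|x|^2\ge1+\gamma$, then $x/|x|\in\mathcal X$ and
$$h(x)=\frac{2|x|}{1+|x|^2}\,h(x/|x|)\le(1-\gamma^2/11)h^*\le h^*-\gamma^2v/22 .$$
The function $\mathrm{UCB}_\kappa-h$ varies by at most $2|m_{D+1}|+\sqrt2\kappa$. This is at most $\gamma^2v/25$ when $c$ is small. So every maximizer of $\mathrm{UCB}_\kappa$ has $|x|^2<1+\gamma\le\ell^2(D-N)$, and Theorem 2 applies. ∎

### A.6 Proof of Proposition 1 (The error term)

Take a cubic graph on $p$ vertices, and let $M$ be one sixth of its Laplacian, so $0\preceq M\preceq I$. Stack $M^{1/2}$ on $(I-M)^{1/2}$ to get a $2p\times p$ matrix $V$ with orthonormal columns. Let $w_1,\dots,w_p$ be an orthonormal basis of the orthogonal complement of its range.

Put $r=c_1\kappa/v$ for a small constant $c_1$, and $h=r^2/\sqrt p$. Use the box $[-r/\sqrt p,r/\sqrt p]^p\times[-h,h]^p$. Observe $v\,k(\cdot,0)$ at $0$ and at the points $hw_j$. Then $\mu=v\,k(\cdot,0)$ and
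$$\sigma^2(x)=1-e^{-|x|^2}\Big(1+\sum_j\frac{(e^{hw_j^\top x}-1)^2}{e^{h^2}-1}\Big)=|V^\top x|^2+O(r^4).$$
Consequently
$$\max\mathrm{UCB}_\kappa=v+\kappa r\Big(\sqrt{2\,\mathrm{maxcut}/(3p)}+O(c_1)\Big).$$
The maximum cut lies between $3p/4$ and $3p/2$. On cubic graphs it is NP-hard to approximate within some constant factor (Alimonti and Kann, 2000). Choose $c_1$, and then $c$, small enough. ∎

### A.7 Proof of Theorem 5 (Encoding 3-SAT in a prior draw)

**Part 1: The Design.** Let the formula have $p$ variables and $J\ge1$ clauses, each on three distinct variables. Let $s=p+J$, which we may assume is large. Put $h=s^{-3}$, $D=s^A$ and $m=\lceil D^{1-\delta/4}\rceil$, where $A=A(\delta)$ is a large integer. Implied constants may depend on $R$.

Choose $p$ disjoint blocks of $\lfloor D/(2p)\rfloor$ coordinates, with normalized indicator vectors $w_1,\dots,w_p$. For $z\in\{0,1\}^p$, the point $u(z)=h\sum_iz_iw_i$ lies in $\mathcal X$. Among the remaining coordinates choose disjoint sets $I_1,\dots,I_J$ of size $m$. Write $x=(x',x'')$, where $x''$ collects the coordinates in these sets.

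Let $Z_j$ be the set of assignments that satisfy clause $j$ and have at most three ones outside its variables. For every $j$, every $z\in Z_j$ and every $i\in I_j$, evaluate $f$ at $u(z)$ and at $u(z)+\ell e_i$. These are $O(s^4m)$ points. Together with the $n$ uniform points, there are at most $D$.

**Part 2: The Posterior Mean.** Let $\Pi_j$ project onto the span of $\{\phi(u(z)):z\in Z_j\}$, which has dimension $O(s^3)$. Put $\rho_j(x')=\|\Pi_j\phi(x')\|\le1$. The functions
$$\chi_i(x)=\frac{e^{\ell e_i^\top x}-1}{\sqrt{e^{\ell^2}-1}}$$
are orthonormal in $\mathcal F$ and orthogonal to $1$. On the cube they equal $(1+O(\ell^2))\,e_i^\top x$.

The kernel factors over $x'$ and $x''$. So the posterior mean from the structured points is
$$e^{-|x''|^2/2}\Big(\langle g_0,\phi(x')\rangle+\sum_j\sum_{i\in I_j}\chi_i(x)\langle g_i,\phi(x')\rangle\Big).$$
Here the $g_i$ with $i\in I_j$ are independent standard Gaussians in the range of $\Pi_j$, and $g_0$ is one in the sum of these ranges.

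By symmetrization and the contraction principle,
$$\mathbb E\sup_{x'}\Big|\sum_{i\in I_j}|\langle g_i,\phi(x')\rangle|-m\sqrt{2/\pi}\,\rho_j(x')\Big|=O\big(\sqrt{ms^3}\big).$$
Adding the uniform points changes the mean by a function whose squared norm has the $\chi^2_n$ distribution. Also $|x''|^2\le Jm\ell^2=O(sD^{-\delta/4})$. Thus, with probability tending to one, uniformly in $x'$,
$$\max_{x''}\mu(x',x'')=\sqrt{2/\pi}\,\ell m\Big(\sum_j\rho_j(x')+O\big(s^{C}D^{-\delta/4}\big)\Big),\tag{9}$$
where the exponent $C$ is absolute.

**Part 3: The Gap.** Suppose $z$ satisfies the formula. In $\mathcal F$, the feature $\phi(u(z))$ is a product, over those $i$ with $z_i=1$, of factors $\sqrt{1-\theta}+\sqrt\theta\,\tilde\chi_i$. Here $\theta=1-e^{-h^2}\le h^2$, and $\tilde\chi_i$ is a unit-norm function of $w_i^\top x$ orthogonal to $1$.

Expand the factors outside clause $j$. Every term containing at most three of the $\tilde\chi_i$ lies in the range of $\Pi_j$. Hence $1-\rho_j^2\le\binom p4h^8$, and
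$$\sum_j\rho_j(u(z))\ge J-s^5h^8=J-h^6/s .$$

Now take any $x'$ in the cube, and round it by setting $z_i=1$ exactly when $w_i^\top x'\ge h/2$. Suppose this assignment violates clause $j$. Let $t_i$ be the value of variable $i$ that satisfies the clause, and consider the cubic
$$\prod_{i\text{ in clause }j}(w_i^\top x-ht_i).$$
It vanishes at every $u(z)$ with $z\in Z_j$. Its norm in $\mathcal F$ is at most $3$, and its absolute value at $x'$ is at least $h^3/8$. By Cauchy–Schwarz, $\sqrt{1-\rho_j(x')^2}\ge e^{-R^2/2}h^3/24$. So
$$\sum_j\rho_j(x')\le J-\Omega(h^6).$$

For $A$ large, (9) shows that every point rounding to an unsatisfying assignment has
$$\max\mu-\mu(x)=\Omega(\ell mh^6)=\Omega\big(\sqrt n\,D^{\delta/4}s^{-18}\big),$$
which is much larger than $\sqrt n$. Since $0\le\kappa\sigma\le\sqrt n$, this proves the claim for UCB.

For EI, with probability tending to one we have $|y^*|\le2\sqrt{\log D}$, while $\max\mu$ is much larger than $\sqrt n$. Since
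$$(\mu-y^*)_+\le\mathrm{EI}\le(\mu-y^*)_++1,$$
every $\sqrt n$-maximizer of EI is a $(\sqrt n+1)$-maximizer of $\mu$. ∎
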